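# LIMITS OF SINGLE-CRITERION MODEL SELECTION FOR TIME-TO-EVENT DATA WITH UNKNOWN COVARIATE-DEPENDENT CENSORING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Survival models are usually compared by computing one number for each model, such as a cross-validation value, a likelihood, or a weighted Brier score. We ask when any such criterion is guaranteed to select a nearly best conditional survival function in integrated squared error. The criterion may be an arbitrary function of one candidate and the whole sample, so it may estimate the censoring distribution, but it may not depend on the competing candidates. We assume conditionally independent censoring, bounded hazards, and a covariate density bounded away from zero and infinity on a $p$-dimensional cube. Under these assumptions alone, no criterion satisfies a uniform oracle inequality with a finite factor and a vanishing remainder, even for two candidates and arbitrarily light censoring. If the failure and censoring hazards have Hölder smoothness $s_T$ and $s_C$ in the covariates, a uniform oracle inequality with confidence $1-1/n$ and remainder $O(n^{-1/2}\log n)$ is attainable if and only if $s_T+s_C\ge p/2$. Rules that compare candidates in pairs need no smoothness. The proof rests on a smooth distribution under which two subspaces yield identically distributed reduced data, although the survival model based on one is more accurate than that based on the other by any prescribed factor.

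*Key words and phrases:* Brier score, counting process, cross-validation, oracle inequality, sufficient dimension reduction.

## 1. Introduction

An analysis of survival times usually ends with a choice among fitted models. The standard practice is to give each model a score and keep the model with the best one. For uncensored responses, this practice has a general justification. The cross-validated squared error selects a model nearly as accurate as the best candidate, with no smoothness assumption and for any number of covariates (van der Vaart, Dudoit and van der Laan (2006)). In sufficient dimension reduction (Li (1991)), Huang and Chiang (2017) used one criterion of this kind to choose the subspace, its dimension, and the bandwidth together.

Under right censoring, the usual substitute is the inverse-weighted Brier score (Graf et al. (1999); Gerds and Schumacher (2006)). Its theory requires a good estimate of the censoring distribution given all covariates (Keleş, van der Laan and Dudoit (2004)), and many authors have tried to weaken this requirement. Scores built on the hazard rate, including the likelihood, are proper without a censoring model (Dawid and Musio (2014)), but they measure errors in the hazard rate rather than in the survival function. Several common scores of the survival function are improper (Rindt et al. (2022)); see Jonkers et al. (2026) for a recent general construction of proper scores. Westling et al. (2024) alternate between selecting a survival model and a censoring model. Munch and Gerds (2024) score the two jointly, and obtain an oracle inequality for the distribution of the observed data.

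In dimension reduction, Sun et al. (2019) and Zhao, Ma and Lu (2017) avoid censoring weights through estimating equations for a correctly specified model. Huang and Chan (2020) aimed at more: a single weight-free prediction criterion that ranks subspaces and bandwidths by the accuracy of the fitted curves. We observe in Section 2 that the population version of their criterion is in fact the same for every subspace. This raises the question of whether any criterion can do what was intended.

This paper answers the question for all criteria that score one model at a time. We first construct a smooth distribution with two subspaces whose reduced data have the same law, while the errors of the corresponding survival models differ by a prescribed factor. We then show that access to all covariates does not remove the difficulty. With $p$ covariates, bounded hazards, and a covariate density bounded away from zero and infinity, a criterion with a nearly root-$n$ oracle inequality exists exactly when the Hölder exponents of the two hazards sum to at least $p/2$. At or above this threshold the leading factor can be one, and below it no finite factor suffices. The lower bound covers weighted, doubly robust, likelihood, and concordance criteria alike, whether or not they are sums over subjects.

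The threshold is familiar from the estimation of a mean with missing data (Robins et al. (2009)), but our lower bound does not follow from that result. A criterion need not estimate anything. Moreover, the selection problem itself is easy, because a pairwise comparison solves it without smoothness. Hence no argument that makes two data distributions indistinguishable for a given list of candidates can apply. We instead make two candidates look alike when they are seen one at a time.

Section 2 formulates the problem. Section 3 states the lower bounds and the criteria that complement them, and Section 4 discusses their scope. The proofs are collected in the Appendix.

## 2. Model Selection for Censored Survival Data

Consider a failure time $T$, a censoring time $C$, and covariates $\mathbf X\in[0,1]^p$ such that

$$T\perp\!\!\!\perp C\mid \mathbf X. \tag{2.1}$$

Follow-up ends at time one. The data are $n$ independent copies of $(\mathbf X,Y,\delta)$, where $Y=\min(T,C,1)$ and $\delta=1(T\le C\wedge1)$. Write $N_t=1(Y\le t,\delta=1)$ and $R_t=1(Y\ge t)$. On $[0,1]$, the times $T$ and $C$ have conditional hazards $\lambda(t\mid\mathbf x)$ and $\gamma(t\mid\mathbf x)$. The target is $S_0(t\mid\mathbf x)=\mathrm{pr}(T>t\mid\mathbf X=\mathbf x)$.

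A *candidate* is any fixed conditional survival function $S$, for instance a model fitted to other data. Its error is $\|S-S_0\|$, where

$$\|f\|^2=E\int_0^1f^2(t\mid\mathbf X)\,dt .$$

The squared error is the excess integrated Brier risk.

A *single criterion* is a measurable real function $\mathrm{CV}(S)$ of one candidate, the entire sample, and possibly an independent auxiliary random variable. From a list $S_1,\ldots,S_M$, it selects the first minimizer $\widehat S$. The only restriction is that the value given to $S$ does not depend on the other members of the list. We seek an oracle inequality with factor $A\ge1$ and remainder $r$:

$$\mathrm{pr}\Big\{\|\widehat S-S_0\|\le A\min_j\|S_j-S_0\|+r\Big\}\ge1-\frac1n. \tag{2.2}$$

For $s>0$, let $\mathcal H^s(L)$ consist of the functions on $[0,1]^p$ whose derivatives up to order $k=\lceil s\rceil-1$ are bounded by $L$, and whose $k$th derivatives are $(s-k)$-Hölder with constant $L$. Let $\mathcal H^0(L)$ consist of the measurable functions bounded by $L$. Fix $L\ge2$, $\bar\gamma\in(0,1]$, and $s_T,s_C\ge0$. The class $\mathcal P$ contains the distributions that satisfy (2.1) and the following conditions.

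**A1** The density of $\mathbf X$ lies between $1/L$ and $L$.

**A2** For every $t$, $\lambda(t\mid\cdot)\in\mathcal H^{s_T}(L)$, $\gamma(t\mid\cdot)\in\mathcal H^{s_C}(L)$, and $\gamma(t\mid\cdot)\le\bar\gamma$.

No smoothness in time is assumed. From now on, $s=s_T+s_C$. Let $r_n(A)$ be the infimum of the $r$ for which some single criterion satisfies (2.2) for every distribution in $\mathcal P$ and every pair of candidates.

In dimension reduction, a $p\times d$ matrix $B$ defines the reduced data $(B^{\mathrm T}\mathbf X,Y,\delta)$ and the reduced model

$$\Lambda_B(t\mid\mathbf x)=\int_0^t\frac{E(dN_u\mid B^{\mathrm T}\mathbf X=B^{\mathrm T}\mathbf x)}{E(R_u\mid B^{\mathrm T}\mathbf X=B^{\mathrm T}\mathbf x)},\qquad S_B=\exp(-\Lambda_B). \tag{2.3}$$

This is the target of a kernel Nelson–Aalen estimator computed from the reduced data. The population criterion of Huang and Chan (2020, equation (3.1)) integrates the following quantity over $t$.

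**Proposition 1.** *For every $B$ and $t\le1$, $E\{N_t-\Lambda_B(Y\wedge t\mid\mathbf X)\}^2=E(N_t)$.*

Thus that population criterion does not depend on $B$. The decomposition (3.2) of that paper omits a cross term, which cancels the terms that were meant to identify the central subspace. The results below show that the difficulty is not confined to this particular loss.

## 3. The Main Results

We begin with criteria computed from the reduced data alone, which is the natural way to avoid smoothing in $p$ dimensions.

**Theorem 1.** *Let $A\ge1$ and $\bar\gamma\in(0,1]$. There are a dimension $d$ and a distribution satisfying* (2.1) *with $p=2d+1$, a smooth positive covariate density, and smooth hazards $1/2\le\lambda\le3/2$ and $\gamma\le\bar\gamma$, for which the following hold. Here $B_1$ selects the first $d$ covariates and $B_2$ the next $d$.*

*(i) $(B_1^{\mathrm T}\mathbf X,Y,\delta)$ and $(B_2^{\mathrm T}\mathbf X,Y,\delta)$ have the same distribution.*

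*(ii) $\|S_{B_2}-S_0\|>A\|S_{B_1}-S_0\|$.*

*(iii) There is $c>0$ such that, for every $n$ and every measurable real function $F$, the criterion $\mathrm{CV}(B)=F\{(B^{\mathrm T}\mathbf X_i,Y_i,\delta_i)_{i\le n}\}$ satisfies $\mathrm{pr}\{\mathrm{CV}(B_2)\le\mathrm{CV}(B_1)\}\ge c$.*

Without censoring, (i) would force the two errors to be equal, because the two Brier risks would coincide.

The construction works as follows. Each reduced hazard is built from oscillations in time, at the same equally spaced frequencies, and the covariates are their phases. Censoring gradually shifts the phases among the subjects still at risk. As a result, each oscillation in the first model appears one step slower in the second. The first model misses one fast oscillation of the true hazard, which nearly cancels on integration. The second misses the slowest one, which does not.

The main theorem allows the criterion to use all covariates in any way.

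**Theorem 2.** *Suppose that $s=s_T+s_C<p/2$. There is $c_*>0$, depending only on $\mathcal P$, with the following property. For every $A\ge1$, there are $c_A>0$ and $n_A$ such that, for every $n\ge n_A$ and every single criterion, some distribution in $\mathcal P$ with uniform covariates and some pair of candidates satisfy*

$$\mathrm{pr}\Big\{\|\widehat S-S_0\|\ge A\min_{j=1,2}\|S_j-S_0\|+c_A\frac{n^{-2s/(p+2s)}}{\log n}\Big\}\ge\frac{c_*}{A}\,n^{-2s_C/(p+2s)}. \tag{3.1}$$

*When $s_C=0$, the divisor $\log n$ can be omitted.*

**Remark 1.** When $s_C=0$, the probability in (3.1) does not decrease with $n$, and

$$E\|\widehat S-S_0\|^2\ge c_*A\min_j\|S_j-S_0\|^2+c_*A^{-1}c_A^2\,n^{-4s/(p+2s)}.$$

Since $A$ is arbitrary, oracle inequalities in mean squared error are then subject to the same lower bound. If also $s_T=0$, the remainder does not tend to zero.

We next describe a criterion that reaches the threshold. It combines the doubly robust transformation of Rubin and van der Laan (2007), the least squares estimator of Aalen (1980), and the use of separate undersmoothed nuisance fits due to Newey and Robins (2018). The constants $C_0$ and $c_2$ are chosen in Appendix A.6.

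**Step a.** Split the sample into three parts of size $\lfloor n/3\rfloor$. Partition $[0,1]^p$ into cubes of side $h$, where $1/h=\lfloor\{n/(C_0\log n)\}^{1/p}\rfloor$. Let $\Phi(\mathbf x)$ list the monomials of degree at most $s$ in the coordinates of $\mathbf x$, after its cube is rescaled to $[0,1]^p$.

**Step b.** Summing over the subjects of the first part in the cube containing $\mathbf x$, set $\Sigma(t)=\sum_iR_{it}\Phi(\mathbf X_i)\Phi(\mathbf X_i)^{\mathrm T}$ and

$$\widehat\Lambda(t\mid\mathbf x)=\sum_i\int_0^t1\{\Sigma(u)\succeq c_2nh^pI\}\,\Phi(\mathbf x)^{\mathrm T}\Sigma(u)^{-1}\Phi(\mathbf X_i)\,dN_{iu}.$$

For $t<1$, define $\widehat\Gamma$ in the same way from the censoring events in the second part. Put

$$\widehat Q(u,t)=\prod_{u<t'\le t}\{1-\Delta\widehat\Lambda(t')\},\qquad \widehat W(t)=\prod_{t'\le t}\{1+\Delta\widehat\Gamma(t')\}.$$

**Step c.** For each subject in the third part, evaluate $\widehat Q$ and $\widehat W$ at $\mathbf X_i$ and set

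$$Z_i(t)=1(Y_i>t)\widehat W(t)+(1-\delta_i)1(Y_i\le t)\widehat Q(Y_i,t)\widehat W(Y_i)-\int_0^{t\wedge Y_i}\widehat Q(u,t)\,d\widehat W(u).$$

Let $\mathrm{CV}_1(S)$ be the average of $\int_0^1\{Z_i(t)-S(t\mid\mathbf X_i)\}^2dt$ over these subjects.

Below the threshold, we also use a criterion with no censoring weights. For a curve $f$ on $[0,1]$, define the residual

$$\xi_i(f)(t)=f(t\wedge Y_i)(1+N_{it})-1,$$

and let $\langle f,g\rangle=\int_0^1f(t)g(t)e^{-2\beta t}dt$, with $\beta=18Le^{4L}$. Keep the first $\min(n',n)$ subjects, where $n'$ is an independent Poisson variable with mean $n/2$. Use cubes of side $h$ with $1/h=\lceil n^{2/(p+2s_T)}\rceil$. In each cube containing at least two retained subjects, let $i$ and $i'$ be the first two, and define

$$\mathrm{CV}_2(S)=\sum_{\text{cubes}}\big\langle\xi_i\{S(\cdot\mid\mathbf X_i)\},\ \xi_{i'}\{S(\cdot\mid\mathbf X_i)\}\big\rangle .$$

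Close pairs were used in a similar way for variance estimation by Robins et al. (2008).

**Theorem 3.** *There are constants $A_0$ and $C_1$, depending only on $\mathcal P$, such that the following hold for all sufficiently large $n$, every distribution in $\mathcal P$, and every list of $M$ candidates.*

*(i) $\mathrm{CV}_1$ satisfies* (2.2) *with $A=1$ and*

$$r=C_1\Big[\Big(\frac{\log n}{n}\Big)^{s/p}+\Big\{\frac{\log n\,\log(Mn)}{n}\Big\}^{1/2}\Big].$$

*(ii) If $0<s_T\le1$ and $s_T<p/2$, then $\mathrm{CV}_2$ satisfies* (2.2) *with $A=A_0$ and $r=C_1n^{-2s_T/(p+2s_T)}\{\log(Mn)\}^{1/2}$.*

When $s<p/2$, both exponents in (3.1) are smaller than $1/2$ in absolute value. In particular, the probability there exceeds $1/n$ for large $n$. Theorems 2 and 3 therefore give the following.

**Corollary 1.** *If $s_T+s_C\ge p/2$, then $r_n(1)=O(n^{-1/2}\log n)$. If $s_T+s_C<p/2$, then $n^{1/2}r_n(A)$ grows at least like a positive power of $n$ for every finite $A$, and $r_n(A)$ stays away from zero when $s_T=s_C=0$. If $s_C=0$, $0<s_T\le1$, $s_T<p/2$, and $A\ge A_0$, then $r_n(A)$ is of order $n^{-2s_T/(p+2s_T)}$ up to a factor $(\log n)^{1/2}$.*

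To confirm that the obstacle lies in scoring the models separately, we record a benchmark in the style of the test-based selection of Birgé (2006) and Baraud (2011). Define

$$T_{jk}=\frac1n\sum_{i=1}^n\Big\langle(S_k-S_j)(\cdot\mid\mathbf X_i),\ \xi_i\Big\{\frac{S_j+S_k}{2}(\cdot\mid\mathbf X_i)\Big\}\Big\rangle .$$

**Proposition 2.** *Under* (2.1) *and* A1–A2 *with $s_T=s_C=0$, the candidate $S_k$ minimizing $\max_jT_{jk}$ satisfies* (2.2) *with $A=A_0$ and $r=C_1\{\log(Mn)/n\}^{1/2}$, for constants $A_0$ and $C_1$ depending only on $L$.*

**Remark 2.** Theorem 2 is compatible with the propriety of the likelihood. Propriety concerns a candidate that equals the truth exactly. An oracle inequality must also reward a candidate that is only close to the truth, as a fitted model typically is.

## 4. Discussion

For uncensored data, a table with one score per model is a valid basis for selection in every dimension. With unknown covariate-dependent censoring, and over the classes considered here, such a table carries a nearly root-$n$ guarantee only when the two hazards together have $p/2$ derivatives. The curse of dimensionality can thus enter through the scoring step, even though the selection problem is free of it.

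The lower bounds are worst-case statements. Theorem 2 does not cover rules that use one candidate to help score another, such as Proposition 2 or the iteration of Westling et al. (2024). It also does not exclude a criterion designed for a smaller model that is known to be correct. In particular, neither subspace in Theorem 1 is exactly sufficient, and we do not settle the question of Huang and Chan (2020) on efficient estimation of an exact central subspace. Finally, the threshold is determined for all $s_T$ and $s_C$, but the exact polynomial rate below it is determined only in the cases given in Corollary 1.

## A. Appendix

### A.1. Proof of Proposition 1

*Proof.* In the filtration generated by $B^{\mathrm T}\mathbf X$ and the observed history, $N_t$ has the continuous compensator $\Lambda_B(Y\wedge t\mid\mathbf X)$. The difference is a martingale whose predictable variation equals this compensator. Its second moment is therefore the mean of the compensator, which is $E(N_t)$. ∎

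### A.2. Notation and Construction

In Sections A.2–A.4, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $\bar\gamma$ and on an integer $N_0$, which bounds the number of subjects sharing the same latent variables. In Section A.5, they may also depend on $\mathcal P$. They never depend on $n$, $A$, or the parameters introduced next. A dot denotes a time derivative, and $\|\cdot\|_k$ is the $L_k$ norm over the latent variables.

Take an integer $m\ge2$ and numbers $\Omega\ge1$, $\zeta\ge1$, and $\alpha>0$. Put $b=m^{-1/2}$, $\varepsilon=\Omega b$, and $\sigma=\varepsilon b$. For a sufficiently small constant $c_0$, assume that

$$\varepsilon\le c_0,\qquad \alpha\le c_0(\zeta\Omega)^{-2}. \tag{A.1}$$

All angles are taken modulo $2\pi$. Let $q$ be the density of the angle $bU$, where $U$ has density $1/(\pi\cosh u)$. Then $q$ is even, $|q'|\le q/b$, and $|q^{(j)}|\le C_jb^{-j}q$ for every $j$. Its first Fourier coefficient is

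$$\kappa=\int q(\phi)\cos\phi\,d\phi=\frac1{\cosh(\pi b/2)}\ge e^{-\pi^2b^2/8}.$$

For $0\le k\le m$, set $\omega_k=\Omega-k\sigma$ and $a_k=b\kappa^{2k}$. Then $\omega_m=0$ and $e^{-\pi^2/4}b\le a_k\le b$.

Let $\theta_0,\ldots,\theta_m,\theta_0'$ be uniform angles, and let $\phi,\phi_0,\ldots,\phi_{m-1}$ have density $q$, all independently. Define

$$\theta'_{k+1}=\theta_k+\phi+\phi_k,\qquad 0\le k<m,$$

and write $\theta=(\theta_k)_{k=0}^m$ and $\theta'=(\theta'_k)_{k=0}^m$. Then $\theta'$ is uniform and independent of $(\phi,\phi_0,\ldots,\phi_{m-1},\theta_m)$. The symbol $\Theta$ stands for either $\theta$ or $\theta'$. For a vector of angles $\vartheta$, define

$$v(t,\vartheta)=\sum_{k=0}^ma_k\cos(\vartheta_k-\omega_kt),$$

and set

$$w(t)=v(t,\theta)+a_0\cos(\theta_0'-\Omega t),\qquad z(t)=\sum_{k<m}a_k\int_0^t\cos(\theta_k-\omega_ku+\sigma t)\,du .$$

Each of $v(t,\Theta)$, $w(t)$, and $z(t)$ is a sum of at most $2m$ independent centered terms bounded by $b$. Each is therefore bounded by $2\sqrt m$ and, by Hoeffding's inequality, exceeds $x$ in absolute value with probability at most $2e^{-x^2/4}$.

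Let $\tau$ be a smooth function with $\tau(x)=x$ for $|x|\le\zeta$, $0\le\tau'\le1$, and $|\tau|\le2\zeta$. Let $e_\tau$ be the supremum of $\|V-\tau(V)\|_2$ over these three variables $V$ and over $t$. The preceding bounds give

$$e_\tau=0\ \text{ if }\zeta=2\sqrt m,\qquad e_\tau\le Cn^{-3}\ \text{ if }\zeta=5\sqrt{\log n}. \tag{A.2}$$

Fix taper values $\psi_1,\psi_2\in[0,1]$ such that $\psi_2=1$ whenever $\psi_1>0$. Put

$$\rho(t)=\frac{q(\phi+\sigma\psi_2t)}{q(\phi)},\qquad \chi=\frac{b\,q'(\phi)}{q(\phi)}.$$

Then $E\rho(t)=1$, $|\dot\rho|\le\varepsilon\rho$, $E\chi=0$, and $|\chi|\le1$. Define

$$H(t)=\rho(t)\Big\{1-\alpha\psi_1\int_0^t\tau(w)\Big\}+\alpha\varepsilon\psi_1\chi\int_0^t\tau(z),\qquad D(t)=\alpha\psi_1\rho(t)\tau\{w(t)\}.$$

With $\gamma_0=\bar\gamma/2$, the hazards given the latent variables are

$$\lambda=1+\frac DH,\qquad \gamma=\gamma_0-\frac{\dot H+D}{H}. \tag{A.3}$$

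Direct differentiation gives

$$\dot H+D=\dot\rho\Big\{1-\alpha\psi_1\int_0^t\tau(w)\Big\}+\alpha\varepsilon\psi_1\chi\,\tau(z). \tag{A.4}$$

By (A.1), $|H-1|\le Cc_0$, $|D|\le C\alpha\zeta$, and $|\dot H+D|\le C\varepsilon$. Hence $1/2\le\lambda\le3/2$ and $0\le\gamma\le\bar\gamma$ when $c_0$ is small.

The probability of being at risk at time $t$ is $e^{-(1+\gamma_0)t}H(t)$. Relative to the model with constant hazards $1$ and $\gamma_0$, an observation $(y,\delta)$ therefore has density

$$\ell=H(y)+\delta D(y)-\frac{1(\delta=0,y<1)}{\gamma_0}(\dot H+D)(y), \tag{A.5}$$

and $|\ell-1|\le Cc_0$. The two candidates are $S_\theta$ and $S_{\theta'}$, where

$$S_\vartheta(t)=e^{-t}\Big[1-\alpha\psi_1\int_0^t\tau\{v(u,\vartheta)\}\,du\Big].$$

These are survival functions, by (A.1).

### A.3. Preliminary Lemmas

The first lemma is the identity behind both lower bounds.

**Lemma 1.** *If $\tau$ is replaced by the identity in $H$ and $D$, then for both $\Theta=\theta$ and $\Theta=\theta'$,*

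$$E\{H(t)\mid\Theta\}=1-\alpha\psi_1\int_0^tv(u,\Theta)\,du,\qquad E\{D(t)\mid\Theta\}=\alpha\psi_1v(t,\Theta).$$

*Consequently, $E(\ell\mid\Theta)=1-\alpha\psi_1\int_0^yv(u,\Theta)\,du+\delta\alpha\psi_1v(y,\Theta)$.*

*Proof.* The case $\psi_1=0$ is immediate, so suppose that $\psi_2=1$. For $\Theta=\theta$, use the independence of $\theta$, $\theta_0'$, and $\phi$, together with $E\rho=1$ and $E\chi=0$.

For $\Theta=\theta'$, a translation and an integration by parts give, for any fixed $x$,

$$E\{\rho(t)\cos(x-\phi-\phi_k)\}=\kappa^2\cos(x+\sigma t),\qquad E\{\chi\cos(x-\phi-\phi_k)\}=-b\kappa^2\sin x .$$

Substitute $\theta_k=\theta'_{k+1}-\phi-\phi_k$ in $w$, and note that the term containing $\theta_m$ averages to zero. This yields

$$E\{\rho(t)w(u)\mid\theta'\}=a_0\cos(\theta'_0-\Omega u)+\sum_{k<m}a_{k+1}\cos(\theta'_{k+1}-\omega_ku+\sigma t).$$

At $u=t$, the right side is $v(t,\theta')$, because $\omega_k-\sigma=\omega_{k+1}$. This proves the formula for $D$. Let $P(t)$ be the integral of the right side over $u\in[0,t]$. Since $\sigma=\varepsilon b$,

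$$\dot P(t)=v(t,\theta')-\sigma\sum_{k<m}a_{k+1}\int_0^t\sin(\theta'_{k+1}-\omega_ku+\sigma t)\,du=v(t,\theta')+\varepsilon E\{\chi z(t)\mid\theta'\}.$$

Integrating in $t$ proves the formula for $H$. The two formulas imply $E(\dot H+D\mid\Theta)=0$, and (A.5) gives the last assertion. ∎

**Lemma 2.** *For both choices of $\Theta$, $\sup_t\|w(t)-v(t,\Theta)\|_4\le Cb$. Let $S_0$ be the survival function with hazard $\lambda$ in* (A.3)*. If $e_\tau\le b/\Omega$ and $\Omega$ exceeds a suitable constant, then*

$$E\int_0^1(S_\theta-S_0)^2dt\le C\Big(\frac{\psi_1\alpha b}{\Omega}\Big)^2,\qquad E\int_0^1(S_{\theta'}-S_0)^2dt\ge c(\psi_1\alpha b)^2 .$$

*Both integrands are bounded by $C\alpha^2\zeta^2$.*

*Proof.* The difference $w-v(\cdot,\theta)=a_0\cos(\theta_0'-\Omega t)$ is bounded by $b$. Its integral over $[0,t]$ is bounded by $2b/\Omega$. For the other candidate,

$$w(t)-v(t,\theta')=a_m\cos\theta_m+\sum_{k<m}\big\{a_k\cos(\theta_k-\omega_kt)-a_{k+1}\cos(\theta_k+\phi+\phi_k-\omega_{k+1}t)\big\}.$$

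Given $\phi$ and the $\phi_k$, represented in $(-\pi,\pi]$, the summands are independent and centered. The $k$th is bounded by $d_k=b(|\phi|+|\phi_k|+\sigma+1-\kappa^2)$, and $\|d_k\|_4\le Cb^2$. The fourth moment of the sum is thus at most $3E(\sum_kd_k^2)^2\le Cb^4$, which proves the first assertion. The term $a_m\cos\theta_m$ is centered and independent of the sum, so

$$E\Big[\int_0^t\{w(u)-v(u,\theta')\}\,du\Big]^2\ge\frac{a_m^2t^2}{2}.$$

Now let $S^\circ(t)=e^{-t}\{1-\alpha\psi_1\int_0^t\tau(w)\}$. Its hazard is $1+D/\{H-\alpha\varepsilon\psi_1\chi\int_0^t\tau(z)\}$. Comparing this with (A.3) and using (A.1), we obtain

$$|S^\circ-S_0|\le C\psi_1\alpha^2\zeta^2\varepsilon\le C\psi_1\alpha b/\Omega .$$

Moreover, $S_\Theta-S^\circ$ differs from $e^{-t}\alpha\psi_1\int_0^t\{w-v(\cdot,\Theta)\}$ by at most $2\alpha\psi_1e_\tau$ in $L_2$. The triangle inequality gives the two displayed bounds. The last assertion holds because $S_0$ and $S_\Theta$ are both within $C\alpha\zeta$ of $e^{-t}$. ∎

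Call a *group* a set of $N\le N_0$ observations that are conditionally independent given one copy of the latent variables. Each observation has its own taper values, and $N=0$ is allowed. The likelihood of the group is $\mathcal L=\prod_{i\le N}\ell_i$. We take $c_0$ small enough that $1/2\le\mathcal L\le2$.

**Lemma 3.** *For all values of the observations in a group, the Hellinger distance between the posterior laws of $\theta$ and $\theta'$ is at most $C\{\alpha\varepsilon^2\,1(N\ge2)+e_\tau1(N\ge1)\}$.*

*Proof.* Fix a choice of $\Theta$. Let $\ell_i^*$ be obtained from $\ell_i$ by replacing $w$ with $v(\cdot,\Theta)$ and $z$ with zero. It is a function of $(\Theta,\phi)$. Since $\Theta$ is independent of $\phi$, the function $E(\prod_i\ell_i^*\mid\Theta=\vartheta)$ is the same for both choices of $\Theta$.

Put $\bar\ell_i=E(\ell_i^*\mid\Theta)$ and $\Delta_i=\ell_i-\ell_i^*$. Then

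$$|\ell_i^*-\bar\ell_i|\le C\varepsilon,\qquad \|\Delta_i\|_4\le C\alpha\varepsilon,\qquad \|E(\Delta_i\mid\Theta)\|_2\le Ce_\tau .$$

The first bound follows from the bounds on $\rho$. The second follows from (A.4), (A.5), Lemma 2, $\|z(t)\|_4\le C$, and $b\le\varepsilon$. For the third, Lemma 1 shows that the conditional mean vanishes when $\tau$ is the identity, and restoring $\tau$ costs at most $Ce_\tau$ in $L_2$.

Telescoping the product gives

$$\prod_i\ell_i-\prod_i\ell_i^*=\sum_i\Delta_i\prod_{j\ne i}\bar\ell_j+\sum_i\Delta_i\Big(\prod_{j<i}\ell_j\prod_{j>i}\ell_j^*-\prod_{j\ne i}\bar\ell_j\Big).$$

The conditional mean of the first sum has $L_2$ norm at most $Ce_\tau1(N\ge1)$. The second sum vanishes for $N\le1$. Otherwise, it is bounded by $C\sum_{i\ne j}|\Delta_i|(\varepsilon+|\Delta_j|)$, whose $L_2$ norm is at most $C\alpha\varepsilon^2$.

Thus $E(\mathcal L\mid\theta=\vartheta)$ and $E(\mathcal L\mid\theta'=\vartheta)$ differ by at most the stated bound, in $L_2$ of the uniform law of $\vartheta$. Both lie in $[1/2,2]$, and dividing by $E\mathcal L$ gives the two posterior densities. ∎

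Two random variables with nearly the same law can still be ordered with high probability, so Lemma 3 is not enough by itself. The next lemma limits this effect, uniformly in the number of groups.

We use the following result. Say that a probability measure on a cube has Cheeger constant at most $\mathcal C$ if $\inf_xE|g-x|\le\mathcal C\,E|\nabla g|$ for every Lipschitz $g$, where $|\nabla g|$ is the Euclidean norm. A finite product of such measures has Cheeger constant at most $2\sqrt6\,\mathcal C$ (Bobkov and Houdré (1997, Theorem 1.1)). The use of gradient bounds to relate isoperimetry to the effect of small noise is in the spirit of Ledoux (1994).

**Lemma 4.** *There is a constant $c_1>0$ with the following property. Consider any finite number of groups with independent latent variables, and condition on their observations. Let $\boldsymbol\theta$ and $\boldsymbol\theta'$ collect the vectors $\theta$ and $\theta'$ of all groups. If their posterior laws are within $c_1b$ in total variation, then for every measurable real function $F$, the posterior probability that $F(\boldsymbol\theta')\le F(\boldsymbol\theta)$ is at least $c_1b$.*

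*Proof.* All probabilities are posterior probabilities unless stated otherwise. Take $c_1\le1/4$. Let $\mu$ be a median of $F(\boldsymbol\theta)$, and let $\mathcal A=\{F\ge\mu\}$. The law of $\boldsymbol\theta'$ has no atoms, so there is a set $\mathcal B\subseteq\{F\le\mu\}$ with

$$\tfrac12-c_1b\le\mathrm{pr}(\boldsymbol\theta'\in\mathcal B)\le\tfrac12 .$$

Put $f(\boldsymbol\theta)=\mathrm{pr}(\boldsymbol\theta'\in\mathcal B\mid\boldsymbol\theta)$ and $\eta=E\{f(1-f)\}$.

We first show that $|\nabla f|\le C/b$. Within one group, the conditional density of $(\theta',\phi)$ given $\theta$ is proportional to

$$q(\phi)\prod_{k<m}q(\theta'_{k+1}-\theta_k-\phi)\;\mathcal L(\theta,\theta_0',\phi).$$

The derivative of its logarithm with respect to $\theta$, in a direction $e$, is

$$-\sum_{k<m}e_k\frac{q'}{q}(\phi_k)+e^{\mathrm T}\nabla_\theta\log\mathcal L .$$

Under the prior, the terms of the sum are independent and centered, so its second moment is at most $|e|^2/b^2$. Under the posterior given $\theta$, this bound increases by at most a factor of four. The last term is at most $C|e|$ in absolute value, because $|\nabla_\theta w|^2$ and $|\nabla_\theta z|^2$ are at most $\sum_ka_k^2\le2$. A directional derivative of $f$ is the conditional covariance between $1(\boldsymbol\theta'\in\mathcal B)$ and the sum of these scores over the groups. The groups are conditionally independent, so the Cauchy–Schwarz inequality gives $|\nabla f|\le C/b$.

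Next, the law of $\boldsymbol\theta$ has a Cheeger constant bounded by an absolute constant. Indeed, the cited theorem gives such a bound for the uniform law on $[0,2\pi]^{m+1}$. In each group, the posterior density with respect to this law lies in $[1/4,4]$, which multiplies the bound by at most $16$. A second application of the theorem covers the product over groups.

Apply this bound to $g=3f^2-2f^3$, which satisfies $|\nabla g|\le Cf(1-f)/b$ and $|g-f|\le f(1-f)$. Because $1/4\le Ef\le1/2$,

$$\frac3{16}-\eta\le\mathrm{var}(f)\le\inf_xE|f-x|\le\eta+\frac{C\eta}{b}.$$

Hence $\eta\ge3c_1b$ if $c_1$ is small enough. Finally,

$$2\,\mathrm{pr}(\boldsymbol\theta\in\mathcal A,\boldsymbol\theta'\in\mathcal B)=\mathrm{pr}(\boldsymbol\theta\in\mathcal A)+Ef-1+E\{f1_{\mathcal A}+(1-f)1_{\mathcal A^c}\}\ge-c_1b+\eta\ge2c_1b .$$

On this event, $F(\boldsymbol\theta')\le\mu\le F(\boldsymbol\theta)$. ∎

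### A.4. Proof of Theorem 1

*Proof.* Take $N_0=1$ and $\psi_1=\psi_2=1$. Let $\Omega$ be a large multiple of $A$, choose $m$ so that $\varepsilon\le c_0$, and set $\zeta=2\sqrt m$ and $\alpha=c_0(\zeta\Omega)^{-2}$. Then $\tau$ has no effect. Put $d=m+1$ and $\mathbf X=(\theta,\theta',\phi)/(2\pi)$, with the angles represented in $[0,2\pi)$. This vector has a smooth positive density. Generate $T$ and $C$ conditionally independently, with the hazards (A.3).

Both $\theta$ and $\theta'$ are uniform. By Lemma 1, the conditional law of $(Y,\delta)$ is the same function of either one, which proves (i). The same lemma shows that the hazard in (2.3) is

$$\frac{E(H+D\mid\Theta)}{E(H\mid\Theta)}=1+\frac{\alpha v(t,\Theta)}{1-\alpha\int_0^tv(u,\Theta)\,du}.$$

Thus $S_{B_1}=S_\theta$ and $S_{B_2}=S_{\theta'}$, and (ii) follows from Lemma 2.

For (iii), condition on all $(Y_i,\delta_i)$ and regard each subject as a group. The posterior laws of $\boldsymbol\theta$ and $\boldsymbol\theta'$ coincide by (i). Lemma 4 gives the result with $c=c_1b$. ∎

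### A.5. Proof of Theorem 2

*Proof.* We place independent latent variables in many small cubes, a device used by Robins and Ritov (1997) and Robins et al. (2009). Let $\Omega=\Omega_0A$ for a large constant $\Omega_0$, and set

$$\frac1h=\lceil n^{2/(p+2s)}\rceil,\quad m=\Big\lceil\Big(\frac{\Omega}{c_0h^{s_C}}\Big)^2\Big\rceil,\quad \zeta=\min\{2\sqrt m,\,5\sqrt{\log n}\},\quad \alpha=\frac{c_0h^{s_T}}{(\zeta\Omega)^2}.$$

Then $c_0h^{s_C}/2\le\varepsilon\le c_0h^{s_C}$, so (A.1) holds. Also,

$$b\ge cA^{-1}n^{-2s_C/(p+2s)}\ge cA^{-1}n^{-1/2}. \tag{A.6}$$

By (A.2), $e_\tau\le Cn^{-3}\le b/\Omega$ for large $n$.

The first step is to define a prior on $\mathcal P$. Partition $[0,1]^p$ into $K=h^{-p}$ cubes, and let $\mathbf X$ be uniform. Fix smooth functions $\psi_1,\psi_2:(0,1)^p\to[0,1]$ with compact support, such that $\psi_1\not\equiv0$ and $\psi_2=1$ on the support of $\psi_1$. Give each cube an independent copy of the latent variables. Within a cube, define the hazards and the candidates as in Section A.2, evaluating $\psi_1$ and $\psi_2$ at the rescaled position of $\mathbf x$. Denote the resulting candidates by $S_{\boldsymbol\theta}$ and $S_{\boldsymbol\theta'}$. They are the same function of $\boldsymbol\theta$ and $\boldsymbol\theta'$, respectively.

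Both $\lambda-1$ and $\gamma-\gamma_0$ vanish near the boundaries of the cubes. By (A.3), (A.4), and the bounds on $q^{(j)}$, their $j$th derivatives in $\mathbf x$ are bounded by $C_j\alpha\zeta h^{-j}$ and $C_j\varepsilon h^{-j}$, respectively. Their Hölder norms of orders $s_T$ and $s_C$ are therefore at most $Cc_0$. For small $c_0$, every realization belongs to $\mathcal P$.

The second step is to separate the two errors. Each squared error is an average of $K$ independent variables in $[0,C\alpha^2\zeta^2]$, whose means are bounded in Lemma 2. By Bernstein's inequality,

$$\|S_{\boldsymbol\theta}-S_0\|\le C\alpha b/\Omega,\qquad \|S_{\boldsymbol\theta'}-S_0\|\ge c\alpha b,$$

except with prior probability at most $2\exp\{-cKb^2/(\zeta\Omega)^2\}$. Because $2s_C<p$, this probability is smaller than every power of $1/n$. If $\Omega_0$ is large enough, the two bounds imply

$$\|S_{\boldsymbol\theta'}-S_0\|\ge A\|S_{\boldsymbol\theta}-S_0\|+c\alpha b. \tag{A.7}$$

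The third step is to show that the criterion does not reliably prefer $S_{\boldsymbol\theta}$. We have $K\ge n^{1+\upsilon}$, where $\upsilon=(p-2s)/(p+2s)>0$. Take $N_0=\lceil2/\upsilon\rceil$. Some cube contains more than $N_0$ subjects with probability at most $n(n/K)^{N_0}\le1/n$. The expected number of cubes with at least two subjects is at most $n^2/(2K)$. Thus, with probability at least $1/2$, every cube contains at most $N_0$ subjects, and at most $2n^2/K$ cubes contain two or more.

Condition on any sample in this event and on the auxiliary variable of the criterion. The posterior factors over the cubes, and each cube is a group. Squared Hellinger distances are subadditive over products. By Lemma 3, the total variation distance between the posterior laws of $\boldsymbol\theta$ and $\boldsymbol\theta'$ is therefore at most

$$C\big(\alpha\varepsilon^2nh^{p/2}+n^{1/2}e_\tau\big)\le Cc_0^2\,b\,nh^{s+p/2}+Cn^{-5/2}.$$

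Since $nh^{s+p/2}\le1$, this is at most $c_1b$ when $c_0$ is small and $n$ is large. Apply Lemma 4 to $F(\boldsymbol\vartheta)=\mathrm{CV}(S_{\boldsymbol\vartheta})$, with the sample held fixed. Under the joint law of the latent variables and the data, we obtain

$$\mathrm{pr}\{\mathrm{CV}(S_{\boldsymbol\theta'})\le\mathrm{CV}(S_{\boldsymbol\theta})\}\ge c_1b/2 .$$

For large $n$, this event and (A.7) hold together with probability at least $c_1b/4$. Hence there is a fixed realization of the latent variables that satisfies (A.7), and for which the event has probability at least $c_1b/4$. List $S_{\boldsymbol\theta'}$ first, so that it is selected on this event.

The probability in (3.1) now follows from (A.6). For fixed $A$, the gap $\alpha b$ is of order $h^s/\zeta^2$. Here $\zeta^2\le25\log n$ in general, and $\zeta^2\le4m$ is bounded when $s_C=0$. ∎

### A.6. Proof of Theorem 3(i)

*Proof.* Constants in this section and the next depend only on $\mathcal P$. Put $\nu=nh^p$, so that $C_0\log n\le\nu\le2^pC_0\log n$ for large $n$.

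Apply Bernstein's inequality to the cube counts and to the entries of $\Sigma(0)$. By A1, if $C_0$ is large, then with probability at least $1-1/(3n)$, every cube contains at most $2L\nu$ subjects and has $\Sigma(0)\succeq c\nu I$ in each of the first two parts. Here $c$ does not depend on $C_0$. Condition on covariates with these properties.

Each subject is at risk at time one with probability at least $e^{-2L}$. Take $c_2=ce^{-2L}/2$. For large $C_0$, Hoeffding's inequality shows that in any given cube and part, $\Sigma(1)\succeq c_2\nu I$ with probability at least $1-1/n$. On this event, the indicator in Step b equals one for all $t$.

Each jump of $\widehat\Lambda$ or $\widehat\Gamma$ has size at most $C/\nu$, and there are at most $2L\nu$ jumps. Thus $\widehat Q$, $\widehat W$, the total variation of $\widehat W$, and $Z_i$ are all bounded by a constant.

When the indicator equals one, the weights in Step b reproduce polynomials of degree at most $s$ on the risk set. By Taylor expansion, the compensator of $\widehat\Lambda(\cdot\mid\mathbf x)$ has density $\lambda(t\mid\mathbf x)+b_T(t)$, with $E|b_T(t)|\le C(h^{s_T}+1/n)$. Likewise, the compensator of $\widehat\Gamma$ has density $\gamma+b_C$, with $E|b_C(t)|\le C(h^{s_C}+1/n)$.

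Suppress $\mathbf x$, and write $\bar Q=E\widehat Q$, $\bar W=E\widehat W$, and $G(t)=\exp(-\int_0^t\gamma)$. Taking expectations in the integral equations for the two products gives

$$\partial_t\bar Q(u,t)=-\lambda(t)\bar Q(u,t)-E\{\widehat Q(u,t-)b_T(t)\},\qquad \bar W'(t)=\gamma(t)\bar W(t)+E\{\widehat W(t-)b_C(t)\}.$$

Therefore,

$$\Big|\bar Q(u,t)-\frac{S_0(t)}{S_0(u)}\Big|\le C\Big(h^{s_T}+\frac1n\Big),\qquad |(G\bar W)'(t)|\le C\Big(h^{s_C}+\frac1n\Big).$$

The three parts of the sample are independent, so for $t<1$,

$$EZ_i(t)=S_0(t)(G\bar W)(t)-\int_0^t\bar Q(u,t)S_0(u)(G\bar W)'(u)\,du .$$

Since $(G\bar W)(0)=1$, it follows that

$$|EZ_i(t)-S_0(t)|=\Big|\int_0^t\{S_0(t)-\bar Q(u,t)S_0(u)\}(G\bar W)'(u)\,du\Big|\le C\Big(h^s+\frac1n\Big).$$

Let $(\cdot,\cdot)_n$ and $\|\cdot\|_n$ be the empirical inner product and norm on the third part that correspond to $\|\cdot\|$. Let $S_*$ minimize $\|S_j-S_0\|$. Given the covariates, $(S_j-S_*,Z-EZ)_n$ is a sum of independent centered contributions from the cubes. By the Cauchy–Schwarz inequality, these contributions have bounds whose squares sum to at most $C\nu\|S_j-S_*\|_n^2/n$. Hoeffding's inequality and the bias bound show that, with probability at least $1-1/(3n)$, for all $j$,

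$$|(S_j-S_*,Z-S_0)_n|\le\bar r\,\|S_j-S_*\|_n,\qquad \bar r=C\big[h^s+\{\nu\log(Mn)/n\}^{1/2}\big].$$

The inequality $\mathrm{CV}_1(\widehat S)\le\mathrm{CV}_1(S_*)$ then implies

$$\|\widehat S-S_0\|_n^2\le\|S_*-S_0\|_n^2+2\bar r\big(\|\widehat S-S_0\|_n+\|S_*-S_0\|_n\big),$$

and hence $\|\widehat S-S_0\|_n\le\|S_*-S_0\|_n+2\bar r$.

Finally, remove the conditioning. By Bernstein's inequality, with probability at least $1-1/(3n)$, the norms $\|S_j-S_0\|_n$ and $\|S_j-S_0\|$ differ by at most $C\{\log(Mn)/n\}^{1/2}$ for all $j$. Combining the three events proves the claim. ∎

### A.7. Proofs of Theorem 3(ii) and Proposition 2

Write $|f|^2=\langle f,f\rangle$. This norm is equivalent to the $L_2[0,1]$ norm. Fix a covariate value $\mathbf x$, and let $R(t)=\mathrm{pr}(Y>t\mid\mathbf x)$. For $t<1$,

$$ES_0(t\wedge Y)-1=-\int_0^tRS_0\lambda,\qquad E\{S_0(Y)N_t\}=\int_0^tRS_0\lambda .$$

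Thus $\xi(S_0)$ has conditional mean zero, and $E\{\xi(f)\mid\mathbf x\}=\mathcal K_{\mathbf x}\{f-S_0(\cdot\mid\mathbf x)\}$, where

$$(\mathcal K_{\mathbf x}e)(t)=R(t)e(t)+\int_0^te\,R\,(\gamma+2\lambda).$$

We have $e^{-2L}\le R\le1$. By Young's convolution inequality, the integral operator has norm at most $3L/\beta=e^{-4L}/6$ with respect to $|\cdot|$. Consequently, for all $\mathbf x$ and $\mathbf x'$,

$$|\mathcal K_{\mathbf x}e|\le2|e|,\qquad\langle e,\mathcal K_{\mathbf x}e\rangle\ge c|e|^2,\qquad\langle\mathcal K_{\mathbf x}e,\mathcal K_{\mathbf x'}e\rangle\ge c|e|^2. \tag{A.8}$$

For curves with values in $[0,1]$, the residual is bounded by one. Since $Y$ has a bounded density on $[0,1)$, we also have

$$E\{|\xi(f)-\xi(g)|^2\mid\mathbf x\}\le C|f-g|^2. \tag{A.9}$$

Put $e_j=S_j-S_0$, and let $*$ index a best candidate.

*Proof of Theorem 3(ii).* Except with probability $e^{-cn}$, we have $n'\le n$. We may therefore analyze a Poisson sample, for which the cubes are independent. Since $nh^p\le1$, A1 shows that each cube contains at least two subjects with probability of order $(nh^p)^2$. Given this event, the first two are independent draws from that cube.

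Given their covariates, the contribution of the cube to $\mathrm{CV}_2(S_j)$ has mean

$$\langle\mathcal K_{\mathbf X_i}e,\ \mathcal K_{\mathbf X_{i'}}(e+e')\rangle,\qquad e=e_j(\cdot\mid\mathbf X_i),\quad e'=S_0(\cdot\mid\mathbf X_i)-S_0(\cdot\mid\mathbf X_{i'}).$$

Because $s_T\le1$, we have $|e'|\le Ch^{s_T}$. By (A.8), the mean lies between $c|e|^2-Ch^{2s_T}$ and $C|e|^2+Ch^{2s_T}$.

Let $n_*=n^2h^p$. Then $\mathrm{CV}_2(S_k)-\mathrm{CV}_2(S_*)$ is a sum of independent bounded terms, with mean at least

$$n_*\big(c\|e_k\|^2-C\|e_*\|^2-Ch^{2s_T}\big).$$

By (A.9), its variance is at most $Cn_*\|e_k-e_*\|^2$. Bernstein's inequality shows that, with probability at least $1-1/(2n)$, for all $k$,

$$\frac{\mathrm{CV}_2(S_k)-\mathrm{CV}_2(S_*)}{n_*}\ge c\|e_k\|^2-C\Big\{\|e_*\|^2+h^{2s_T}+\frac{\log(Mn)}{n_*}\Big\}.$$

The left side is nonpositive for the selected candidate. Both $h^{2s_T}$ and $1/n_*$ are of order $n^{-4s_T/(p+2s_T)}$, which proves the claim. ∎

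*Proof of Proposition 2.* The statistic $T_{*k}$ is an average of independent bounded terms. Each has conditional mean $\langle e_k-e_*,\mathcal K_{\mathbf X_i}(e_k+e_*)\rangle/2$ and variance at most $\|e_k-e_*\|^2$. By (A.8) and Bernstein's inequality, with probability at least $1-1/n$, for all $k$,

$$T_{*k}\ge c\|e_k\|^2-E_*,\qquad E_*=C\{\|e_*\|^2+\log(Mn)/n\}.$$

Since $T_{j*}=-T_{*j}$, we have $\max_jT_{j*}\le E_*$. The selected index $\widehat k$ therefore satisfies

$$c\|e_{\widehat k}\|^2-E_*\le T_{*\widehat k}\le\max_jT_{j\widehat k}\le\max_jT_{j*}\le E_* .$$

Rearranging gives (2.2). ∎
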